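\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bfone}{\mathbf 1}
\newcommand{\cump}{\operatorname{cum}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\bX}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Sharp cumulant inequalities for Hawkes counts and an exact obstruction
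for linear Boltzmann collision statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The long-time cumulant rates of a subset count in a stationary subcritical
positive Hawkes process are known to be nondecreasing in their order. We find
the optimal form of this restriction. Given a positive mean and a finite
variance, every higher cumulant, and every difference of consecutive
cumulants, is smallest when each family consists of one event and a Poisson
number of childless offspring. The bounds hold for Poisson branching counts on
any type space, hence also in finite windows and without stationarity, and we
identify the cases of equality. For each \(n\geq3\) we obtain the exact set of
rates \((c_1,c_2,c_n)\) attained by stationary subcritical positive Hawkes
processes with finitely many types. We then study the collision count of the
stationary linear Boltzmann process for hard spheres of equal mass. Without a
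Sonine approximation, we prove in every dimension \(d\geq2\) that its rates
satisfy \(c_3<c_2-c_1/120\). A Hawkes subset count with the same mean and
variance rates overestimates \(c_3\) by more than \(c_1/4\). We also show that
this collision count is not infinitely divisible in any window of positive
length.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}

A fast particle in a gas collides more often than a slow one, and it keeps
part of its speed after a collision. Its collision count is therefore more
variable than a Poisson count. A self-exciting point process also produces
excess variance, and one may try to use it as a model of the collision record.
Two questions arise once the mean and the variance have been fitted. Which
higher cumulants can the model still produce, and are the kinetic values among
them?

Hern\'andez Ru\'iz \cite{HernandezRuiz2026} gave a first answer for stationary
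subcritical positive linear Hawkes processes with finitely many types. Let
\(N_A(0,t]\) be the number of events in \((0,t]\) with type in a set \(A\), and
let \(c_n^A=\lim_{t\to\infty}t^{-1}\cump_n\{N_A(0,t]\}\). His Theorem~1
expresses these rates through moments of family sizes and concludes that
\begin{equation}\label{eq:monotone}
 c_{n+1}^A\geq c_n^A,\qquad n\geq1.
\end{equation}
He observed that the first Sonine approximation of Visco, van Wijland and
Trizac \cite{Visco2008} for a tagged hard sphere violates \eqref{eq:monotone}
at \(n=2\). He left open the sign of \(c_3-c_2\) for the linear Boltzmann
process that is being approximated.

We sharpen both sides of this comparison. On the Hawkes side, we determine the
least value of every cumulant for a given mean and variance
(Theorem~\ref{thm:sharp}). At third order, with \(c_1^A>0\) and
\(\zeta=c_2^A/c_1^A-1\), the result is
\begin{equation}\label{eq:third-order}
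 \frac{c_3^A}{c_1^A}
 \geq\zeta-1+\frac{\zeta+2}{2}\left(\zeta+\sqrt{\zeta^2+4}\right)
 \geq1+3\zeta+\frac34\zeta^2,
\end{equation}
whereas \eqref{eq:monotone} gives \(1+\zeta\). When \(\zeta>0\), every value
allowed by the first inequality is attained with two event types. The lower
bounds require only Poisson immigration, Poisson offspring and a finite
variance, so they also apply to finite observation windows.

On the kinetic side, we express the variance rate and the third cumulant rate
of the stationary equal-mass linear Boltzmann process as explicit integrals. We
deduce that \(c_3<c_2-c_1/120\) in every dimension \(d\geq2\)
(Theorem~\ref{thm:boltzmann}). The obstruction is thus a property of the
kinetic equation itself. The proof is analytic and treats all dimensions
together. It does not determine the sign for deterministic hard spheres at a
fixed positive density.

The process goes back to Hawkes \cite{Hawkes1971}, and its cluster
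construction to Hawkes and Oakes \cite{HawkesOakes1974}. Jovanovi\'c, Hertz and
Rotter \cite{Jovanovic2015} wrote its cumulants as sums over trees. Its counts
are compound Poisson, and the relations between cumulants and jump sizes of
such laws are used in the statistics of spike trains
\cite{Ehm2007,Staude2010}. These standard relations already strengthen
\eqref{eq:monotone} to \(c_3/c_1\geq1+3\zeta\). For \(\zeta\leq1\) they give
nothing more, since jumps of sizes one and two produce equality. Our bounds use
the additional fact that the offspring of every event form a Poisson process.
A different comparison between excitation and a latent state, namely when a
Hawkes process is a Cox process, is treated by Petrillo \cite{Petrillo2026}.

The linear Boltzmann equation describes a tagged sphere in the low-density
limit of an equilibrium gas \cite{vanBeijeren1980,Bodineau2016}. In dimension
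three, Wigner and Wilkins \cite{WignerWilkins1944} reduced its equal-mass
energy equation to a second-order differential equation; see also
\cite{AndersenShuler1964}. We use the product form of the kernel behind that
reduction, and derive it for all \(d\geq2\). The compactness argument for the
spectral gap and the perturbation expansion for the cumulants are classical in
method \cite{Cercignani1988,Kato1995}. The sign is obtained by solving the
resulting equation in terms of completely monotone functions, whose Sonine
coefficients all have known signs.

Section~\ref{sec:model} introduces the two counts. Section~\ref{sec:sharp}
proves the inequalities and describes the attainable rates. The kinetic
cumulants are computed in Sec.~\ref{sec:energy} and compared with the Hawkes
bounds in Sec.~\ref{sec:obstruction}. Section~\ref{sec:conclusion} summarizes
the results and their limits.

\section{Branching counts and the tagged collision count}\label{sec:model}

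\subsection{Poisson branching on a general type space}

\begin{definition}[Poisson branching count]\label{def:branching}
Let \(\bX\) be a measurable space, \(\mu\) a \(\sigma\)-finite measure on
\(\bX\), and \(K\) a kernel on \(\bX\) with \(K(x,\bX)<\infty\) for every \(x\).
Immigrants form a Poisson process of intensity \(\mu\). Independently, each
individual at \(x\) has children forming a Poisson process of intensity
\(K(x,\cdot)\). For measurable \(A\subset\bX\), let \(N(A)\) be the number of
individuals of all generations in \(A\). Let \(S_x\) be the corresponding number
in a single family started at \(x\), its founder included.
\end{definition}

With \((s)_n=s(s-1)\cdots(s-n+1)\), put
\begin{equation}\label{eq:cumulants}
 \kappa_n=\int_\bX\bE[S_x^n]\,\mu(\dd x),\qquad
 \kappa_{[n]}=\int_\bX\bE[(S_x)_n]\,\mu(\dd x).
\end{equation}
We allow the value \(+\infty\). By the exponential formula for Poisson processes
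\cite{LastPenrose2017}, these numbers, when finite, are the cumulants and the
factorial cumulants of \(N(A)\).

A positive Hawkes process with immigrant rates \(\mu_e\geq0\) and integrable
kernels \(h_{ef}\geq0\), \(1\leq e,f\leq m\), enters in two ways. First, its
cluster construction is Definition~\ref{def:branching} on
\(\bX=\bR\times\{1,\ldots,m\}\), and a subset count in a finite window is of
the form \(N(A)\). Time-dependent rates and random marks are covered by changing
\(\mu\), \(K\) and \(\bX\). Second, suppose that the process is stationary and
that the matrix \(K_{ef}=\int h_{ef}\) has spectral radius below one. Theorem~1
and Remark~2 of \cite{HernandezRuiz2026} state that
\begin{equation}\label{eq:rates}
 c_n^A=\sum_{f=1}^m\mu_f\bE[S_f^n]<\infty,\qquad n\geq1,
\end{equation}
where \(S_f\) counts the events with type in \(A\) in a family started by type
\(f\). The long-time rates are thus the numbers \(\kappa_n\) for the finite
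space \(\bX=\{1,\ldots,m\}\).

\subsection{The linear Boltzmann process}

Let \(d\geq2\). Choose the velocity unit so that the Maxwellian is the standard
Gaussian law on \(\bR^d\). Let \(u\) have this law, and let \(\sigma\) be
independent and uniform on the unit sphere. A tagged hard sphere in a bath of
identical spheres has the generator
\begin{equation}\label{eq:generator}
 \cL f(v)=\omega\sqrt\pi\,
 \bE\Big[\{(v-u)\cdot\sigma\}_+
 \big\{f\big(v-\{(v-u)\cdot\sigma\}\sigma\big)-f(v)\big\}\Big].
\end{equation}
This is the operator considered in \cite{Visco2008,HernandezRuiz2026},
normalized so that \(\omega\) is the mean collision frequency. We start the jump
process from the Maxwellian, write \(\cN(t)\) for its number of jumps in
\((0,t]\), and set
\[
 c_n^{\rm B}=\lim_{t\to\infty}t^{-1}\cump_n\{\cN(t)\},\qquad n=1,2,3.
\]
Nonexplosion and the existence of these limits are proved in
Sec.~\ref{sec:energy}.

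\section{The sharp cumulant inequalities}\label{sec:sharp}

\subsection{A comparison preserved by branching}

We use formal power series in \(z\) with coefficients in \([0,\infty]\), with the
convention \(0\cdot\infty=0\). Write \(U\succeq V\) if each coefficient of \(U\)
is at least the corresponding coefficient of \(V\). This order is preserved by
sums, products and exponentials.

For \(\zeta\geq0\), define
\begin{equation}\label{eq:lambda}
 \lambda=\lambda(\zeta)=\frac{\zeta+\sqrt{\zeta^2+4}}2-1,\qquad
 p=p(\zeta)=\frac\lambda{1+\lambda},\qquad
 G_\zeta(z)=(1+pz)e^{\lambda z}.
\end{equation}
Both \(\lambda\) and \(p\) increase strictly from zero, and
\(\lambda+p=\zeta\). If \(S-1\) is Poisson with mean \(\lambda\), the derivative
of \(\bE(1+z)^S\) is \((1+\lambda)G_\zeta\). Write
\(g_k(\zeta)=G_\zeta^{(k)}(0)\), so that \(g_0=1\) and \(g_1=\zeta\).

\begin{proposition}[The comparison series]\label{prop:series}
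\begin{enumerate}
\item[(a)] For \(k\geq2\), the function \(g_k\) is continuous and strictly convex
on \([0,\infty)\).
\item[(b)] If \(0\leq r\leq p(\zeta)\), then
\((1+rz)e^{(\zeta-r)z}\succeq G_\zeta\). If \(r<p(\zeta)\), the inequality is
strict in every order \(k\geq2\).
\end{enumerate}
\end{proposition}

\begin{proof}
We have \(g_k=\lambda^k+kp\lambda^{k-1}\),
\({\rm d}p/{\rm d}\lambda=(1-p)^2\) and
\({\rm d}\zeta/{\rm d}\lambda=1+(1-p)^2\). Hence
\[
 g_k'(\zeta)=k\lambda^{k-1}+k(k-1)\lambda^{k-2}\frac{p}{1+(1-p)^2},
\]
which is strictly increasing. For (b), the difference of the two series is
\[
 e^{\lambda z}\big\{(1+rz)e^{(p-r)z}-1-pz\big\}.
\]
The terms of orders zero and one in the braces vanish. All the others are
nonnegative, and they are positive if \(r<p\).
\end{proof}

\begin{definition}[Admissible series]
A series \(U\) is admissible if either \(U=0\), or \(U=a+a\zeta z+\cdots\) with
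\(0<a<\infty\), \(0\leq\zeta<\infty\) and \(U\succeq aG_\zeta\). In the second
case it is strictly admissible if the inequality is strict in every order
\(k\geq2\).
\end{definition}

A family is built by mixing over the types of children, taking a Poisson sum,
and possibly counting the parent. The next proposition follows admissibility
through these operations.

\begin{proposition}[Mixing and branching]\label{prop:closure}
\begin{enumerate}
\item[(a)] An integral of admissible series against a positive measure is
admissible if its first two coefficients are finite.
\item[(b)] Suppose that \(F(0)=0\) and that \(U=F'\) is admissible. Then
\((e^F)'\) and \(\{(1+z)e^F\}'\) are admissible. The first is strictly
admissible if \(U(0)>0\), and the second if \(U'(0)>0\).
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), discard the zero series and let \(U_y\) have parameters
\((a_y,\zeta_y)\). If \(\int U_y\,\varrho(\dd y)\) is nonzero, its parameters are
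\(a=\int a_y\dd\varrho\) and \(\zeta=a^{-1}\int a_y\zeta_y\dd\varrho\). Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
 \int U_y^{(k)}(0)\,\varrho(\dd y)
 \geq\int a_yg_k(\zeta_y)\,\varrho(\dd y)\geq ag_k(\zeta).
\end{equation}

For (b), the case \(U=0\) gives the series \(0\) and \(1=G_0\). Otherwise let
\((a,\zeta)\) be the parameters of \(U\), and put \(\lambda=\lambda(\zeta)\),
\(p=p(\zeta)\). Then
\[
 (e^F)'=Ue^F=a+a(\zeta+a)z+\cdots,\qquad
 Ue^F\succeq a(1+pz)e^{(\lambda+a)z}.
\]
Since \(p<p(\zeta+a)\), Proposition~\ref{prop:series}(b) shows that this series
is strictly admissible.

To count the parent, put \(b=a/(1+a)\) and write
\begin{equation}\label{eq:parent}
 \frac{\{(1+z)e^F\}'}{1+a}
 =e^F\Big[1+b\big\{(1+z)U/a-1\big\}\Big]
 =1+\widetilde\zeta z+\cdots,\qquad
 \widetilde\zeta=a+b+b\zeta.
\end{equation}
If \(V_1,V_2\) have finite nonnegative coefficients and constant term one, then
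\[
 1+b(V_1V_2-1)\succeq\{1+b(V_1-1)\}\{1+b(V_2-1)\},
\]
because the difference is \(b(1-b)(V_1-1)(V_2-1)\). Also
\(1+b(e^{\lambda z}-1)\succeq e^{b\lambda z}\). Apply these facts to the three
factors in \((1+z)U/a\succeq(1+z)(1+pz)e^{\lambda z}\). With \(\delta=bp\), we
obtain
\begin{equation}\label{eq:split}
 1+b\{(1+z)U/a-1\}\succeq(1+bz)(1+\delta z)e^{b\lambda z}.
\end{equation}

The factor \(1+\delta z\) is now combined with the quadratic term of \(F\). Since
\(a\geq b\) and \(\zeta=\lambda+p\geq2p\), we have
\(F\succeq az+a\zeta z^2/2\succeq az+\delta z^2\). Moreover,
\begin{equation}\label{eq:absorb}
 (1+\delta z)e^{\delta z^2}\succeq e^{\delta z}.
\end{equation}
Indeed, the coefficients of \(z^{2j}\) and \(z^{2j+1}\) on the left are
\(\delta^j/j!\) and \(\delta^{j+1}/j!\), and \(0\leq\delta\leq1\).
Equations~\eqref{eq:parent}--\eqref{eq:absorb} give
\[
 \frac{\{(1+z)e^F\}'}{1+a}\succeq(1+bz)e^{(a+b\lambda+\delta)z}
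 =(1+bz)e^{(\widetilde\zeta-b)z}.
\]
Finally, \(b=p(a+b)\leq p(\widetilde\zeta)\), with strict inequality if
\(\zeta>0\). Proposition~\ref{prop:series}(b) completes the proof.
\end{proof}

\subsection{Lower bounds at every order}

\begin{theorem}[Sharp cumulant inequalities]\label{thm:sharp}
Let \(N(A)\) be a Poisson branching count with \(\kappa_1>0\) and
\(\kappa_2<\infty\). Put \(\zeta=\kappa_2/\kappa_1-1\geq0\),
\(\lambda=\lambda(\zeta)\) and \(\mu_*=\kappa_1/(1+\lambda)\), and let \(S_*-1\)
be Poisson with mean \(\lambda\). Then, for every \(n\geq3\),
\begin{align}
 \kappa_{[n]}&\geq\mu_*\bE[(S_*)_n]=\mu_*\lambda^{n-1}(\lambda+n),
 \label{eq:factorial-bound}\\
 \kappa_n&\geq\mu_*\bE[S_*^n],\label{eq:cumulant-bound}\\
 \kappa_n&\geq\kappa_{n-1}+\mu_*\bE[S_*^{n-1}(S_*-1)].\label{eq:gap-bound}
\end{align}
One of these relations is an equality of finite numbers if and only if, for
\(\mu\)-almost every \(x\), the variable \(S_x\) either vanishes almost surely or
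has the law of \(S_*\). In that case all of them are equalities, for all \(n\).
\end{theorem}

\begin{proof}
Let \(S_{x,j}\) be the part of \(S_x\) contributed by generations
\(0,\ldots,j\). Define
\[
 P_{x,j}(z)=\sum_{k\geq0}\bE[(S_{x,j})_k]\frac{z^k}{k!},\qquad
 F_{x,j}=\int_\bX(P_{y,j}-1)K(x,\dd y),
\]
and define \(P_x,F_x\) in the same way from the complete families. The
exponential formula gives
\begin{equation}\label{eq:recursion}
 P_{x,0}=(1+z)^{\bfone_A(x)},\qquad
 P_{x,j+1}=(1+z)^{\bfone_A(x)}e^{F_{x,j}},\qquad
 P_x=(1+z)^{\bfone_A(x)}e^{F_x}.
\end{equation}
If the contribution of each child is truncated at a fixed integer, these are
identities of entire functions. Monotone convergence removes the truncation in
each coefficient.

Call \(x\) regular if \(\bE S_x^2<\infty\). Since
\(\int\bE[S_y^2]K(x,\dd y)\leq\bE S_x^2\), for a regular \(x\) the measure
\(K(x,\cdot)\) is carried by regular points, and the first two coefficients of
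\(F_{x,j}'\) and \(F_x'\) are finite. The series \(P_{x,0}'\) equals \(0\) or
\(1\). By induction, Proposition~\ref{prop:closure} shows that \(P_{x,j}'\) is
admissible for every \(j\) and every regular \(x\). As \(j\to\infty\), its
coefficients increase to those of \(P_x'\), and the first two limits are finite.
Continuity of the functions \(g_k\) shows that \(P_x'\) is admissible. By
Proposition~\ref{prop:closure}(a), so is \(F_x'\).

Because \(\kappa_2<\infty\), \(\mu\)-almost every point is regular. A last
application of Proposition~\ref{prop:closure}(a) gives
\[
 \sum_{n\geq1}\kappa_{[n]}\frac{z^{n-1}}{(n-1)!}
 =\int_\bX P_x'\,\mu(\dd x)\succeq\kappa_1G_\zeta
 =\mu_*\big\{(1+z)e^{\lambda z}\big\}'.
\]
This is \eqref{eq:factorial-bound}, with equality for \(n=1,2\). Next,
\(s^n=\sum_k\mathsf S(n,k)(s)_k\), where \(\mathsf S(n,k)\) are the Stirling
numbers of the second kind. For \(k\geq1\),
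\[
 \mathsf S(n,k)-\mathsf S(n-1,k)
 =(k-1)\mathsf S(n-1,k)+\mathsf S(n-1,k-1)\geq0.
\]
Thus \(s^n\) and \(s^n-s^{n-1}\) are nonnegative combinations of the
polynomials \((s)_k\), which proves \eqref{eq:cumulant-bound} and
\eqref{eq:gap-bound}. For \(n\geq3\), both combinations give \((s)_3\) a positive
coefficient. A finite equality in either bound therefore forces equality in
\eqref{eq:factorial-bound} at order three.

It remains to treat equality in \eqref{eq:factorial-bound} for some \(n\geq3\).
Both inequalities in \eqref{eq:jensen} are then equalities for \(k=n-1\),
\(\varrho=\mu\) and \(U_x=P_x'\). For \(\mu\)-almost every \(x\) with
\(\bE S_x>0\), it follows that \(P_x'\) is not strictly admissible and, by strict
convexity, that \(\zeta_x=\zeta\). Proposition~\ref{prop:closure}(b) and
\eqref{eq:recursion} imply \(x\in A\) and \(F_x''(0)=0\). The latter condition
says that \(S_y\leq1\) almost surely for \(K(x,\cdot)\)-almost every \(y\). Hence
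\(F_x=az\) for some \(a\geq0\), and \(S_x-1\) is Poisson with mean \(a\). From
\(\zeta=\zeta_x=a+a/(1+a)\) we get \(a=\lambda\). Conversely, if the stated
condition holds, then \(\mu\{x:\bE S_x>0\}=\mu_*\), and
\eqref{eq:cumulants} gives equality throughout.
\end{proof}

\subsection{The attainable long-time rates}

\begin{corollary}[Exact range]\label{cor:range}
Fix \(n\geq3\) and real numbers \(c_1>0\), \(c_2\), \(c_n\). They are the rates
\((c_1^A,c_2^A,c_n^A)\) of a subset count of a stationary subcritical positive
Hawkes process with finitely many types and nonnegative immigrant rates if and
only if either \(c_1=c_2=c_n\), or
\begin{equation}\label{eq:range}
 c_2>c_1\quad\text{and}\quad
 c_n\geq\frac{c_1}{1+\lambda}\,\bE[S_*^n],
\end{equation}
where \(S_*-1\) is Poisson with mean \(\lambda=\lambda(c_2/c_1-1)\). Two event
types suffice.
\end{corollary}

\begin{proof}
If \(c_2^A=c_1^A\), then \eqref{eq:rates} forces \(S_f\in\{0,1\}\) whenever
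\(\mu_f>0\), and all the rates coincide. A Poisson process realizes this case.
In the other case, necessity follows from \eqref{eq:rates} and
Theorem~\ref{thm:sharp}.

For sufficiency, let \(\zeta=c_2/c_1-1>0\), \(0<\theta\leq1\) and
\(\lambda_\theta=\lambda(\zeta/\theta)\). Take \(A=\{1,2\}\),
\[
 \mu_1=\frac{\theta c_1}{1+\lambda_\theta},\qquad
 \mu_2=(1-\theta)c_1,\qquad K_{21}=\lambda_\theta,
\]
and let the other entries of \(K\) vanish. The spectral radius is zero,
\(S_1-1\) is Poisson with mean \(\lambda_\theta\), and \(S_2=1\). Thus
\(c_1^A=c_1\) and \(c_2^A-c_1^A=\theta c_1(\zeta/\theta)=c_2-c_1\). The rate
\(c_n^A\) is continuous in \(\theta\) and equals the lower bound at
\(\theta=1\). By Jensen's inequality and
\(1+\lambda_\theta\geq\zeta/\theta\),
\[
 c_n^A\geq\theta c_1(1+\lambda_\theta)^{n-1}
 \geq c_1\zeta^{n-1}\theta^{2-n}\longrightarrow\infty
 \qquad(\theta\downarrow0).
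\]
Every value in \eqref{eq:range} is therefore attained.
\end{proof}

\begin{remark}[Third order]\label{rem:third}
Since \(\kappa_3=\kappa_1+3\kappa_{[2]}+\kappa_{[3]}\) and
\(\zeta=\lambda(\lambda+2)/(1+\lambda)\), Theorem~\ref{thm:sharp} gives
\[
 \frac{\kappa_3}{\kappa_1}
 \geq1+3\zeta+\zeta^2\left\{1-\frac1{(2+\lambda)^2}\right\}
 =\zeta-1+(\zeta+2)(1+\lambda).
\]
This proves both inequalities in \eqref{eq:third-order}. In particular,
\(\kappa_1\kappa_{[3]}\geq\frac34\kappa_{[2]}^2\), and letting
\(\lambda\downarrow0\) shows that \(3/4\) is optimal. No positive constant works
for general compound Poisson counts, because jumps of size two give
\(\kappa_{[2]}>0=\kappa_{[3]}\).
\end{remark}

\section{The energy reduction of the Boltzmann operator}\label{sec:energy}

In this section and in the proofs of the next, we choose the time unit so that
\(\omega=1\). By rotation invariance, the energy \(x=|v|^2/2\) is a Markov jump
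process. Its initial density is \(\rho=\rho_\alpha\), where
\[
 \alpha=\frac d2\geq1,\qquad
 \rho_\alpha(x)=\frac{x^{\alpha-1}e^{-x}}{\Gamma(\alpha)}.
\]
Write \(\av f=\int_0^\infty f\rho\dd x\). On functions of the energy,
\eqref{eq:generator} reads \(\cL=\cJ-\nu\), where \(\cJ\) is the gain operator
and \(\nu=\cJ1\) is the collision frequency. Let \(\cP\) be the space of smooth
functions on \([0,\infty)\) all of whose derivatives, including the function
itself, grow at most polynomially. Define
\[
 \cA f(x)=\int_0^\infty f(x+y)e^{-y}\dd y,\qquad \nabla f=\cA f-f.
\]
Integration by parts shows that \(\cA\) is the inverse of \(f\mapsto f-f'\) on
\(\cP\). In particular, \(\nabla f=(\cA f)'\).

\subsection{The energy kernel}

\begin{proposition}[Product form and factorization]\label{prop:kernel}
Let \(\beta\) be the density of \(W+Y/2\), where \(W\) and \(Y\) are independent
with densities \(\rho_{\alpha-1/2}\) and \(\rho_{1/2}\). Then
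\begin{equation}\label{eq:kernel}
 \av{f\cJ g}=\frac12\int_0^\infty\!\!\int_0^\infty
 \beta(\min\{x,y\})e^{-|x-y|}f(x)g(y)\dd x\dd y,
\end{equation}
and \(\cJ\) is compact and self-adjoint on \(L^2(\rho)\). For \(f,g\in\cP\),
\begin{equation}\label{eq:factorization}
 -\av{g\cL f}=\av{\nu\,\nabla f\,\nabla g}.
\end{equation}
\end{proposition}

\begin{proof}
For Maxwellian \(v\), the components \(\xi=v\cdot\sigma\) and
\(\xi'=u\cdot\sigma\) are independent standard Gaussians. They are independent
of the transverse energy \(W=(|v|^2-\xi^2)/2\), whose density is
\(\rho_{\alpha-1/2}\). Put \(X=\xi^2/2\) and \(Y=\xi'^2/2\). A collision changes
the energy from \(W+X\) to \(W+Y\). The average of \((\xi-\xi')_+\) over the
signs of \(\xi\) and \(\xi'\) is \(\frac12\max\{|\xi|,|\xi'|\}\), so
\[
 \av{f\cJ g}=\sqrt{\pi/2}\;
 \bE\big[\sqrt{\max\{X,Y\}}\,f(W+X)g(W+Y)\big].
\]
On \(X>Y\), the weighted density of \((X,Y)\) is
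\[
 \sqrt{\pi X/2}\;\rho_{1/2}(X)\rho_{1/2}(Y)
 =\frac12\Big\{\sqrt2\,e^{-Y}\rho_{1/2}(Y)\Big\}e^{-(X-Y)}.
\]
The expression in braces is the gamma density of shape \(1/2\) and rate two. The
smaller energy thus has density \(\beta\), and the difference of the energies is
an independent exponential variable. The region \(Y>X\) is symmetric. This proves
\eqref{eq:kernel}, and taking \(g=1\) gives
\begin{equation}\label{eq:nu-beta}
 \av{\nu f}=\frac12\int_0^\infty\beta\,(f+\cA f)\dd x.
\end{equation}

The convolution defining \(\beta\) gives \(\beta=\sqrt2\,\rho\chi\), where
\(\chi(x)=\bE e^{-xB}\) and \(B\) has the beta law with parameters
\((1/2,\alpha-1/2)\). The function \(\chi\) decreases from one to zero. Under the
unitary map \(f\mapsto\sqrt\rho f\) onto \(L^2(0,\infty)\), the operator \(\cJ\)
has a symmetric kernel equal, for \(y<x\), to
\[
 2^{-1/2}\chi(y)(y/x)^{(\alpha-1)/2}e^{-(x-y)/2}\leq\chi(y)e^{-(x-y)/2}.
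\]
Its restriction to \(\min\{x,y\}\leq R\) is square integrable. By Young's
inequality, the remaining operator has norm at most \(4\chi(R)\), which tends to
zero as \(R\to\infty\). Hence \(\cJ\) is compact.

For \(f,g\in\cP\), put \(F=\cA f\) and \(G=\cA g\). Then
\(fg=(F-F')(G-G')=FG-(FG)'+F'G'\). Applying \(\cA\) yields
\begin{equation}\label{eq:product}
 \cA(fg)=\cA f\,\cA g+\cA(\nabla f\,\nabla g).
\end{equation}
By the symmetry of \eqref{eq:kernel} and then \eqref{eq:product},
\begin{align*}
 -\av{g\cL f}
 &=\frac12\int_0^\infty\beta(x)\int_0^\infty
 \{f(x+y)-f(x)\}\{g(x+y)-g(x)\}e^{-y}\dd y\dd x\\
 &=\frac12\int_0^\infty\beta\,
 \big\{\nabla f\,\nabla g+\cA(\nabla f\,\nabla g)\big\}\dd x.
\end{align*}
Equation~\eqref{eq:nu-beta} now gives \eqref{eq:factorization}.
\end{proof}

For \(\tau>0\), put \(f^\sharp(\tau)=\int_0^\infty f(\tau x)\rho(x)\dd x\). With
\(e_s(x)=e^{-sx}\) and \(\tau=1/(1+s)\),
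\begin{equation}\label{eq:laplace}
 \av{fe_s}=\tau^\alpha f^\sharp(\tau),\qquad \cA e_s=\tau e_s.
\end{equation}
Thus \(f^\sharp\) determines \(f\) almost everywhere. Recall that \(f\) is
completely monotone if \((-1)^kf^{(k)}\geq0\) for every \(k\geq0\).

\begin{proposition}[The collision frequency]\label{prop:frequency}
We have \(\nu\in\cP\) and \(\nu\geq1/\sqrt2\), and \(\nu'\) is completely
monotone. There is a bounded completely monotone \(H\in\cP\) such that
\begin{equation}\label{eq:symbols}
 \nu^\sharp(\tau)=M(\tau):=\sqrt{\frac{1+\tau}2},\qquad
 H^\sharp(\tau)=\frac{M(\tau)-1}{\tau-1},
\end{equation}
and
\begin{equation}\label{eq:source}
 \av{(\nu-1)g}=\av{H\,\nabla g},\qquad g\in\cP.
\end{equation}
\end{proposition}

\begin{proof}
The Laplace transform of \(\beta\) is
\(\tau^{\alpha-1/2}(1+s/2)^{-1/2}=\tau^\alpha/M(\tau)\). Taking \(f=e_s\) in
\eqref{eq:nu-beta} gives \(\nu^\sharp=M\). We also have
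\[
 M(\tau)=\frac1{\sqrt2}+\int_1^\infty\frac{\tau}{r+\tau}\,w(r)\dd r,\qquad
 w(r)=\frac{\sqrt{r-1}}{\pi\sqrt2\,r}.
\]
The two sides agree at zero, and their derivatives agree because
\(\int_0^\infty\sqrt y\,(y+c)^{-2}\dd y=\pi/(2\sqrt c)\).

Let \(B'\) have the beta law with parameters \((1,\alpha-1)\), with \(B'=1\) when
\(\alpha=1\), and put \(\vartheta(x)=\bE e^{-xB'}\). The product of \(B'\) and an
independent variable of density \(\rho\) is exponential with mean one. The
\(\sharp\)-transform of \(x\mapsto\vartheta(x/r)\) is therefore \(r/(r+\tau)\).
This identifies \(\nu\) as the first of the functions
\begin{equation}\label{eq:nu-H}
 \nu(x)=\frac1{\sqrt2}+\int_1^\infty\{1-\vartheta(x/r)\}w(r)\dd r,\qquad
 H(x)=\int_1^\infty\vartheta(x/r)\frac{w(r)}{r+1}\dd r,
\end{equation}
and we define \(H\) by the second. Since \(0\leq(-1)^k\vartheta^{(k)}\leq1\) and
\(\int_1^\infty r^{-1}w(r)\dd r<\infty\), differentiation under the integrals
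proves the asserted signs and bounds. The identity
\[
 \frac\tau{r+\tau}-\frac1{r+1}=\frac{(\tau-1)r}{(r+\tau)(r+1)}
\]
gives the formula for \(H^\sharp\). By \eqref{eq:laplace}, both sides of
\eqref{eq:source} equal \(\tau^\alpha\{M(\tau)-1\}\) when \(g=e_s\). By Fubini's
theorem, each side is the integral of \(g\) against a finite signed measure with
all absolute moments finite. Uniqueness of the Laplace transform identifies the
two measures.
\end{proof}

\subsection{Exact cumulant rates}

Define
\begin{equation}\label{eq:Q}
 Q=\frac H\nu,\qquad \Phi'=Q,\qquad\av\Phi=\av Q.
\end{equation}
Products of completely monotone functions are completely monotone, and so is
the reciprocal of a positive function with completely monotone derivative
\cite[Vol.~II, Sec.~XIII.4]{Feller}. Hence \(Q\) and \(HQ\) are completely
monotone. They are bounded, and \(Q,\Phi\in\cP\).

\begin{proposition}[Variance and third cumulant]\label{prop:rates}
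The process is nonexplosive, and
\begin{equation}\label{eq:pgf}
 \bE(1+z)^{\cN(t)}=\av{e^{t(\cL+z\cJ)}1},\qquad z\in\mathbb C.
\end{equation}
For every \(t>0\), \(\Var\cN(t)>\bE\cN(t)=t\). The first three rates exist, and
\begin{equation}\label{eq:rates-DT}
 c_1^{\rm B}=1,\qquad c_2^{\rm B}=1+2D,\qquad c_3^{\rm B}=1+6T,
\end{equation}
where
\begin{equation}\label{eq:DT}
 D=\av{HQ}=\av{\nu Q^2},\qquad T=2\av{HQ\Phi}+D-\av{Q^2}.
\end{equation}
\end{proposition}

\begin{proof}
The operator \(\cL=\cJ-\nu\) is self-adjoint on
\(\{f:\nu f\in L^2(\rho)\}\), a domain that contains \(\cP\). The kernel in
\eqref{eq:kernel} is symmetric and positive. Hence \(\cL\leq0\), and its null
space consists of the constants. Since \(\cJ\) is compact and
\(\nu\geq1/\sqrt2\), Weyl's theorem \cite{Kato1995} places the essential spectrum
of \(\cL\) in \((-\infty,-1/\sqrt2]\). Zero is therefore isolated, and
\(e^{t\cL}\) decays exponentially in norm on functions of mean zero.

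Decomposing a path by its number of jumps expresses
\(\bE[(1+z)^{\cN(t)};\cN(t)<\infty]\) as the Dyson series for the bounded
perturbation \((1+z)\cJ\) of \(-\nu\). The sum is the right side of
\eqref{eq:pgf}. At \(z=0\) it equals one, which proves nonexplosion and
\eqref{eq:pgf}.

Now expand \eqref{eq:pgf} in the perturbation \(z\cJ\) of \(\cL\). Put
\(\psi_s=e^{s\cL}(\nu-1)\), and note that \(\av\nu=M(1)=1\). The factorial
moment density of one collision is \(1\). For two collisions at distance \(s\) it
is \(1+\av{\psi_0\psi_s}\). For three collisions with consecutive gaps \(s,s'\)
it is
\[
 \av{(1+\psi_s)\cJ(1+\psi_{s'})}
 =1+\av{\psi_0\psi_s}+\av{\psi_0\psi_{s'}}+\av{\psi_s\cJ\psi_{s'}}.
\]
Subtract the products of lower-order cumulant densities and use
\(\av{\psi_0\psi_{s+s'}}=\av{\psi_s\psi_{s'}}\). The second and third factorial
cumulants of \(\cN(t)\) are then
\begin{align*}
 f_2(t)&=2\int_0^t(t-s)\av{\psi_0\psi_s}\dd s,\\
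 f_3(t)&=6\int_0^\infty\!\!\int_0^\infty
 (t-s-s')_+\av{\psi_s(\cJ-1)\psi_{s'}}\dd s\dd s'.
\end{align*}
We have \(f_2(t)>0\), because \(\av{\psi_0\psi_s}=\av{\psi_{s/2}^2}\) and \(\nu\)
is not constant.

The function \(\phi=\int_0^\infty\psi_s\dd s\) is the unique solution of
\begin{equation}\label{eq:poisson}
 -\cL\phi=\nu-1,\qquad\av\phi=0.
\end{equation}
Set \(D=\av{(\nu-1)\phi}\) and \(T=\av{(\nu-1)\phi^2}\). Dominated convergence
and \(\cJ\phi=\nu\phi-(\nu-1)\) give
\[
 \frac{f_2(t)}t\to2D,\qquad
 \frac{f_3(t)}t\to6\av{\phi(\cJ-1)\phi}=6(T-D).
\]
The ordinary cumulants are \(t\), \(t+f_2\) and \(t+3f_2+f_3\). This proves
\eqref{eq:rates-DT}.

We claim that \(\phi=\Phi-Q\). This function has mean zero, and
\(\cA(\Phi-Q)=\Phi\), so \(\nabla(\Phi-Q)=Q\). For every \(g\in\cP\),
Eqs.~\eqref{eq:factorization} and \eqref{eq:source} give
\[
 -\av{g\cL(\Phi-Q)}=\av{\nu Q\,\nabla g}=\av{H\,\nabla g}=\av{(\nu-1)g}.
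\]
Since \(\cP\) is dense in \(L^2(\rho)\), the claim follows. Taking \(g=\phi\) in
\eqref{eq:source} gives \(D=\av{HQ}\). By \eqref{eq:product},
\[
 \nabla(\phi^2)=\Phi^2+\cA(Q^2)-(\Phi-Q)^2=2\Phi Q+\nabla(Q^2).
\]
Applying \eqref{eq:source} to \(\phi^2\) and to \(Q^2\) yields
\(T=2\av{HQ\Phi}+\av{(\nu-1)Q^2}\), which completes \eqref{eq:DT}.
\end{proof}

\section{The obstruction without a Sonine approximation}\label{sec:obstruction}

\subsection{The sign of the cumulant gap}

Variances and covariances of functions of the energy are taken under \(\rho\)
unless another law is named. For \(f\in\cP\) and \(k\geq1\), put
\[
 [f]_k=\int_0^\infty f^{(k)}\rho_{\alpha+k}\dd x,\qquad
 \ell_k=\frac{\Gamma(\alpha+k)}{k!\,\Gamma(\alpha)}\geq1.
\]
The Sonine (Laguerre) polynomials \(L_k^{(\alpha-1)}\) form an orthogonal basis
of \(L^2(\rho)\) with squared norms \(\ell_k\) \cite{Szego1975}. Rodrigues'
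formula gives \(\av{fL_k^{(\alpha-1)}}=(-1)^k\ell_k[f]_k\). Parseval's identity
and differentiation of \(f^\sharp\) therefore give
\begin{equation}\label{eq:parseval}
 \Cov(f,g)=\sum_{k\geq1}\ell_k[f]_k[g]_k,\qquad
 \ell_k[f]_k=\frac{(f^\sharp)^{(k)}(1)}{k!}.
\end{equation}
We keep the entire series. Complete monotonicity fixes the signs of the terms
that a Sonine approximation would discard.

\begin{theorem}[Exact kinetic inequalities]\label{thm:boltzmann}
For the stationary equal-mass linear Boltzmann process \eqref{eq:generator} in
any dimension \(d\geq2\),
\begin{equation}\label{eq:boltzmann}
 c_1^{\rm B}=\omega,\qquad
 c_2^{\rm B}>\frac{9\omega}{64}\left(8+\frac1{4d+3}\right),\qquad
 c_3^{\rm B}<c_2^{\rm B}-\frac\omega{120}.
\end{equation}
\end{theorem}

\begin{proof}
Take \(\omega=1\). With \(M_k=2^{-k}\big|\binom{1/2}{k}\big|\), we have
\(M(\tau)=1+\sum_{k\geq1}(-1)^{k-1}M_k(\tau-1)^k\) near \(\tau=1\), and
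\[
 M_1=\frac14,\qquad M_2=\frac1{32},\qquad M_3=\frac1{128},\qquad
 \frac{M_{k+1}}{M_k}=\frac{2k-1}{4(k+1)}<\frac12.
\]
Equations~\eqref{eq:symbols} and \eqref{eq:parseval} give
\begin{equation}\label{eq:coefficients}
 \av H=\frac14,\qquad \ell_k[\nu]_k=(-1)^{k-1}M_k,\qquad
 \ell_k[H]_k=(-1)^kM_{k+1}.
\end{equation}

We begin with the variance rate. The probability density \(\nu\rho\) has Laplace
transform \((1+s)^{-\alpha-1/2}(1+s/2)^{1/2}\). Under this law the energy has
mean \(\alpha+1/4\) and variance \(\alpha+3/8\), while \(Q\) has mean \(1/4\) and
second moment \(D\). By \eqref{eq:parseval} and \eqref{eq:coefficients},
\(\av{x\nu Q}=\av{xH}=\alpha/4-1/32\). The covariance of \(Q\) and \(x\) under
\(\nu\rho\) is thus \(-3/32\). The Cauchy--Schwarz inequality gives
\[
 D>\frac1{16}+\frac{(3/32)^2}{\alpha+3/8}=\frac1{16}+\frac9{128(4d+3)}.
\]
It is strict because the bounded function \(Q\) cannot be affine with nonzero
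slope. This proves the bound on \(c_2^{\rm B}=1+2D\).

For the third cumulant, we have to show that \(D/3-T>1/720\). Put
\(Q_k=(-1)^k[Q]_k\geq0\) and
\begin{align*}
 \eta&=-\Cov(\nu,Q)=\sum_{k\geq1}M_kQ_k,&
 \gamma&=\Cov(H,Q)=\sum_{k\geq1}M_{k+1}Q_k,\\
 V&=\Var Q\geq\sum_{k\geq1}Q_k^2,&
 C&=-\Cov(HQ,\Phi).
\end{align*}
From \(\av{\nu Q}=1/4\), \(\av\nu=1\) and \eqref{eq:DT}, we get
\[
 \av Q=\frac14+\eta,\qquad D=\frac1{16}+\frac\eta4+\gamma,\qquad
 T=2D\av Q-2C+D-\av Q^2-V.
\]
Substitution gives the exact identity
\begin{equation}\label{eq:identity}
 \frac D3-T=2C-\frac1{96}
 +\left(V+\frac{\eta^2}2-2\gamma\eta\right)
 +\left(\frac\eta{12}-\frac{7\gamma}6\right).
\end{equation}

We first bound the two parentheses. Since \(M_{k+1}\leq M_k/2\), we have
\(\gamma\leq\eta/2\) and \(\sum_kM_k^2\leq1/12\). The latter bound gives
\(\eta^2\leq V/12\). Consequently,
\begin{equation}\label{eq:quadratic}
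 V+\frac{\eta^2}2-2\gamma\eta\geq V-\frac{\eta^2}2
 \geq\frac{23}{24}\sum_{k\geq1}Q_k^2.
\end{equation}
Because \(M_1/12-7M_2/6=-1/64\), we also have
\begin{equation}\label{eq:linear}
 \frac\eta{12}-\frac{7\gamma}6
 \geq-\frac{Q_1}{64}-\frac76\sum_{k\geq2}M_{k+1}Q_k.
\end{equation}

We next bound \(C\). Both \(HQ\) and \(\Phi'\) are completely monotone, so every
term of the expansion \eqref{eq:parseval} of \(C\) is nonnegative. Keep the first
one. Write \(\av\cdot_+\) for the mean under \(\rho_{\alpha+1}\), and put
\(q=\av Q_+\geq0\). Since \(HQ=H^2/\nu\),
\[
 C\geq\alpha q\av{-(HQ)'}_+=\alpha q\av{Q^2\nu'+2Q(-H')}_+.
\]
The functions \(Q\), \(\nu'\) and \(-H'\) are nonnegative and nonincreasing. By
Chebyshev's association inequality, the mean of a product of such functions is
at least the product of their means. Equation~\eqref{eq:coefficients} gives
\(\alpha\av{\nu'}_+=1/4\) and \(\alpha\av{-H'}_+=1/32\). Therefore
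\[
 2C\geq\frac{q^3}2+\frac{q^2}8
 \geq\frac9{1000}+\frac{11}{100}\left(q-\frac15\right),
\]
where the second step uses the tangent at \(1/5\) to a function convex on
\([0,\infty)\). Integration by parts with
\(\rho_{\alpha+1}'=\rho_\alpha-\rho_{\alpha+1}\) gives
\[
 q=\av Q-Q_1=\frac14+\eta-Q_1\geq\frac14-\frac34Q_1.
\]
It follows that
\begin{equation}\label{eq:C-bound}
 2C\geq\frac{29}{2000}-\frac{33}{400}Q_1.
\end{equation}

Insert \eqref{eq:quadratic}--\eqref{eq:C-bound} in \eqref{eq:identity}, and use
\(33/400+1/64<1/10\):
\[
 \frac D3-T\geq\frac{49}{12000}
 +\left(\frac{23}{24}Q_1^2-\frac{Q_1}{10}\right)
 +\sum_{k\geq2}\left(\frac{23}{24}Q_k^2-\frac76M_{k+1}Q_k\right).
\]
For real \(y,c\) we have \(\frac{23}{24}y^2-cy\geq-\frac6{23}c^2\). Moreover,
\(\sum_{k\geq3}M_k^2\leq\frac43\,128^{-2}\). Hence
\[
 \frac D3-T\geq\frac{49}{12000}
 -\frac6{23}\left(\frac1{100}+\frac{49}{27\cdot128^2}\right)
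 >0.00408-0.00264>\frac1{720}.
\]
By \eqref{eq:rates-DT}, \(c_2^{\rm B}-c_3^{\rm B}=6(D/3-T)>1/120\).
\end{proof}

The lower bound on \(c_2^{\rm B}\) in \eqref{eq:boltzmann} is the first Sonine
value in Eq.~(50b) of \cite{Visco2008}. That approximation therefore
underestimates the variance rate in every dimension. We do not claim that the
constant \(1/120\) is optimal.

\subsection{Comparison with cluster models}

\begin{corollary}[Exact obstruction]\label{cor:obstruction}
Consider the process in Theorem~\ref{thm:boltzmann}.
\begin{enumerate}
\item[(a)] If a subset count of a stationary subcritical positive Hawkes process
with finitely many types has \(c_1^A=c_1^{\rm B}\) and \(c_2^A=c_2^{\rm B}\),
then \(c_3^A>c_3^{\rm B}+\omega/4\).
\item[(b)] For every \(t>0\), the law of \(\cN(t)\) is not infinitely divisible.
There is \(\varepsilon(d,\omega t)>0\) such that its total variation distance
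from the law of every almost surely finite count of a Poisson cluster process is
at least \(\varepsilon(d,\omega t)\).
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), Theorem~\ref{thm:boltzmann} gives \(\zeta>1/8\). By
\eqref{eq:third-order},
\[
 c_3^A\geq c_2^{\rm B}+2\zeta\omega>c_3^{\rm B}+\omega/4.
\]

For (b), take \(\omega=1\). The semigroup \(e^{t\cL}\) is contractive and \(\cJ\)
is bounded, so \eqref{eq:pgf} gives
\[
 \log\bE(1+z)^{\cN(t)}\leq tz\|\cJ\|,\qquad z\geq0.
\]
An infinitely divisible law on the nonnegative integers that charges zero is
compound Poisson \cite{Feller}. If the law of \(\cN(t)\) were of this kind, the
left side would equal \(\sum_{k\geq1}\pi_k\{(1+z)^k-1\}\) with \(\pi_k\geq0\). The
linear bound forces \(\pi_k=0\) for \(k\geq2\). Then \(\cN(t)\) would be Poisson,
contradicting \(\Var\cN(t)>\bE\cN(t)\). Finally, Poisson cluster counts are
infinitely divisible, and the infinitely divisible laws form a weakly closed set
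\cite{Feller}. A law outside this set has positive total variation distance
from it.
\end{proof}

\begin{remark}[Physical scope]
The homogeneous Enskog closure multiplies \eqref{eq:generator} by a positive
constant, so Theorem~\ref{thm:boltzmann} and Corollary~\ref{cor:obstruction}
apply to it as well. If the collision counts of a sequence of microscopic
systems converge in law to \(\cN(t)\), they converge in total variation, being
integer valued. Their distance from all Poisson cluster counts is then
eventually at least \(\varepsilon(d,\omega t)/2\). We have not proved convergence
of microscopic cumulants, or exchanged the low-density and long-time limits.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Poisson reproduction restricts a count more strongly than independence of
clusters does. Given a positive mean and a finite variance, a family made of
one parent and its Poisson offspring minimizes all higher cumulants and their
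successive differences at once. This gives the optimal form of
\eqref{eq:monotone}, extends it to finite windows and general type spaces, and
determines each attainable triple of long-time rates \((c_1,c_2,c_n)\).

The stationary linear Boltzmann process for equal-mass hard spheres lies
outside this range in every dimension \(d\geq2\). Its third cumulant rate is
strictly below its variance rate, which settles the sign left open in
\cite{HernandezRuiz2026} for the kinetic operator. No Poisson cluster process
reproduces the law of its collision count in any window of positive length.
The long-time sign for deterministic hard spheres at fixed density remains open.

\end{document}
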